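# Early-Stopped ALS on Ranking-Generalizable Losses: A Gaussian Law for Ranks and a Sharp NDCG Window

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ranking-Generalizable (**RG**) losses of Pu et al. (2025) are quadratic approximations of Softmax Loss that Alternating Least Squares (**ALS**) minimizes quickly. They are justified by their behavior near the optimum, but the model used in practice is an early-stopped iterate. We ask which ranking the iterates compute. We show that, after $t$ sweeps from a Gaussian start, the rank-$K$ model ranks like an explicit spectral filter of unrestricted rank plus explicit Gaussian noise. For every interaction matrix with $N$ items, the expected leave-one-out **NDCG@k** of the two models differs by $O(k^2(\log^5N/\nu_t)^{1/6})$, where $\nu_t$ measures how many directions the filter passes only partly. No other property of the spectrum enters. We then compute the test **NDCG**, with its exact constant, on item communities whose popularity has Zipf exponent $a$. Sweep $t$ ranks correctly down to popularity rank $(c+o(1))K(K/\log K)^{1/(2at)}$, whereas a global minimizer serves only $O(K)$ communities. Test **NDCG** can therefore rise from $0$ to $1$ and return to $0$ while the loss decreases monotonically.

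## 1 Introduction

Matrix factorization (**MF**) is a basic tool for ranking large item collections. Training it with Softmax (**SM**) Loss is accurate but expensive. Pu et al. (2025) expand this loss to second order at zero and obtain the losses **RG²** and **RG$^\times$**. They establish consistency with **DCG**, optimize by **ALS**, and stop according to a validation ranking metric. They also observe that the weights of **RG²** depend only on the context, so that each **ALS** update is a single matrix operation.

Two gaps separate these guarantees from the trained model. *First*, consistency concerns unrestricted scores, while **MF** has rank $K\ll N$. *Second*, a convergence rate describes the loss, while **NDCG** depends on whether one score exceeds thousands of others. It is tempting to regard an early iterate as a rough copy of the minimizer. We ask what it actually computes, and whether converging improves it.

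The iterates turn out to be a different kind of ranker. The minimizer retains $K$ eigendirections of the data. An iterate retains a share of every eigendirection, and pays for its low rank with noise. Each sweep suppresses the weak directions further, until their signal falls below that noise. Table 1 shows the effect on one of the datasets of Section 5.

**Table 1:** Limiting test **NDCG** for Zipf exponent $3/4$ and $K=\lfloor N^{4/5}\rfloor$.

| Start | Sweep 1 | Sweep 2 | Any fixed sweep $t\ge3$ | Any global minimizer |
|:-:|:-:|:-:|:-:|:-:|
| 0 | 1 | 1 | 0 | 0 |

Our contributions are the following.

- We bound the deviation of each **ALS** score from a deterministic filter, at the optimal order and for every spectrum (Theorem 3).
- We show that the rank of any item among all its competitors follows an explicit Gaussian model. This determines the expected **NDCG@k** of the iterates (Theorem 4).
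- We solve that model on long-tailed data and find the sharp threshold relating dimension, number of sweeps and popularity (Theorem 5).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the general results, Section 5 applies them, and Section 6 concludes. The main proofs are in Appendix A.

## 2 Related Works

### 2.1 Consistency and ALS

Consistency for **DCG** and **NDCG** was studied by Cossock and Zhang (2006) and Ravikumar et al. (2011). Pu et al. (2026) compare further approximations of **SM**. Ohsaka and Togashi (2023) count the rankings that a given dimension can represent. These works do not describe rankings along an optimization path.

**ALS** is a standard method for implicit feedback (Hu et al., 2008). Its relation to subspace iteration is known (Hastie et al., 2015; Szlam et al., 2017), and Proposition 1 only records this relation for **RG²**. Jin et al. (2021) compare **MF** with linear autoencoders (Steck, 2019) through the spectra of their optimal solutions. The competition between signal and interference under Zipf frequencies also governs associative memories with random embeddings (Cabannes et al., 2024; Kim et al., 2026). That heuristic underlies Section 5, although our embeddings are trained and our metric is held out.

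### 2.2 Random Projections

Analyses of randomized subspace methods usually bound matrix errors or subspace angles (Halko et al., 2011; Epperly and Webber, 2026; Wang and Townsend, 2026).

The closest results to ours concern the *mean* projection. The ridge-type formula in Definition 2 is that of Dereziński et al. (2020), who prove it for the expected residual projection when the stable rank exceeds $K$ by a constant factor. Dereziński and Rebrova (2024) obtain two-sided relative bounds for the expected projection under a similar condition. Cheng and Montanari (2024) give dimension-free formulas for the related regression risks. Means and risks do not determine ranks, and the stable rank in Section 5 is bounded after one sweep.

Anisotropic local laws (Knowles and Yin, 2017) control individual bilinear forms, and Yang (2020) proves Gaussian limits for a fixed number of them. Both assume regularity of the spectrum. We need the joint law of $N$ scores, each on its own scale, for arbitrarily ill-conditioned matrices.

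Our proof borrows fluctuation averaging from random matrix theory (Erdős et al., 2011) and smoothed maxima from Chernozhukov et al. (2015). Fang and Koike (2021) use Stein kernels for high-dimensional Gaussian approximation, and Kozbur (2021) studies anti-concentration of order statistics.

## 3 Preliminaries

### 3.1 Ranking Framework

There are $M$ contexts and $N$ items. Context $x$ has a nonempty history $\mathcal I_x$ with indicator vector $r_x$. A score vector $o$ orders a fixed set of candidate items, with ties broken by a fixed order. We write $\pi(y;o)$ for the rank of candidate $y$.

With one held-out item $y$, **NDCG** equals $1/\log_2(1+\pi(y;o))$. **NDCG@k** replaces this value by zero when $\pi(y;o)>k$.

We write $\|\cdot\|$ for the operator norm and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants.

### 3.2 RG Loss and ALS

Let $S$ have rows $s_x=Nr_x/|\mathcal I_x|-\mathbf 1$, and let $W=\operatorname{diag}(|\mathcal I_x|)$. For $P\in\mathbb R^{M\times K}$, $Q\in\mathbb R^{N\times K}$ and $\lambda\ge0$, the full-matrix form of **RG²** in the appendix of Pu et al. (2025) is
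$$\mathcal L(P,Q)=\|W^{1/2}(S-PQ^\top)\|_F^2+\lambda\|PQ^\top\|_F^2 .$$
**ALS** minimizes it exactly in each factor:
$$P_t=(W+\lambda I)^{-1}WSQ_t(Q_t^\top Q_t)^{-1},\qquad Q_{t+1}=S^\top WP_t\big(P_t^\top(W+\lambda I)P_t\big)^{-1}.$$
We take $Q_0$ with independent standard Gaussian entries. Define the item Gram matrix
$$A=S^\top W^2(W+\lambda I)^{-1}S,$$
and assume $\operatorname{rank}A>K$.

**Proposition 1.** *Let $\Pi_t$ be the orthogonal projection onto the column space of $A^tQ_0$. Almost surely, row $x$ of $P_tQ_t^\top$ is a positive multiple of $\Pi_ts_x$.*

*Proof.* Almost surely $A^tQ_0$ has rank $K$ for all $t$. By induction the inverses exist, and $Q_{t+1}$ is $AQ_t$ times an invertible matrix. Hence $P_tQ_t^\top=(W+\lambda I)^{-1}WS\Pi_t$. ∎

## 4 Theoretical Results

### 4.1 ALS as a Spectral Filter

**Definition 2.** The *filter*, *noise profile* and *width* at sweep $t$ are
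$$H_t=A^{2t}(A^{2t}+\gamma_tI)^{-1},\qquad \Gamma_t=H_t-H_t^2,\qquad \nu_t=\operatorname{tr}\Gamma_t,$$
where $\gamma_t>0$ is determined by $\operatorname{tr}H_t=K$.

We drop the index $t$ when it is fixed, and put $\langle u,v\rangle_\Gamma=u^\top\Gamma v$ and $|u|_\Gamma^2=\langle u,u\rangle_\Gamma$. The width roughly counts the eigenvalues of $H$ that are close to neither $0$ nor $1$. For $t\ge1$ the filter has the same rank as $A$, however small $K$ is.

**Theorem 3 (Scores).** *For all $u,v\in\mathbb R^N$ and $2\le p\le c\nu$,*
$$\|u^\top(\Pi-H)v\|_p\le C\sqrt{p/\nu}\;|u|_\Gamma|v|_\Gamma .$$

Suppose $\log(MN/\delta)\le c\nu$. By Markov's inequality and a union bound, with probability at least $1-\delta$, **ALS** agrees with the filter on every comparison satisfying
$$|s_x^\top H(e_y-e_{y'})|>C\sqrt{\log(MN/\delta)/\nu}\;|s_x|_\Gamma\,|e_y-e_{y'}|_\Gamma .$$
The seminorm matters here. A context with rare interests has very small scores, but its noise is also small.

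### 4.2 A Gaussian Law for Ranks

The remaining comparisons are decided by the noise. Define the Gaussian score vector
$$\tilde o_x\sim\mathcal N\Big(Hs_x,\ \frac{|s_x|_\Gamma^2\,\Gamma+\Gamma s_xs_x^\top\Gamma}{\nu}\Big).\tag{1}$$

**Theorem 4 (Ranks).** *For every dataset, sweep, context $x$, candidate set, candidate $y$ and integer $k\ge1$,*
$$\big|\mathbb P\big(\pi(y;\Pi s_x)\le k\big)-\mathbb P\big(\pi(y;\tilde o_x)\le k\big)\big|\le Ck^2\Big(\frac{\log^5N}{\nu}\Big)^{1/6}.$$
*The same bound holds for the difference in expected **NDCG@k** with one held-out item per context.*

The proof also shows that $u^\top(\Pi-H)v$ is asymptotically Gaussian as $\nu\to\infty$, with variance at least $|u|_\Gamma^2|v|_\Gamma^2/\nu$. The order $\nu^{-1/2}$ in Theorem 3 is thus optimal for every spectrum of large width.

**Remark (Other variants).** The proofs allow any covariance matrix of rank greater than $K$ in place of $A^{2t}$. If one starts from $P=(W+\lambda I)^{-1/2}G$ with $G$ Gaussian, the first filter is $A(A+\gamma I)^{-1}$. This is the ridge linear autoencoder without a diagonal constraint.

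The weight-decay updates of Pu et al., with the same context weights, generate the same item subspaces. Our results apply to them if the final context update is unpenalized.

## 5 Ranking Performance on Long-Tailed Data

### 5.1 Setting

Fix $a\in(1/2,1)$. Divide $N=3n$ items into communities $\mathcal G_1,\dots,\mathcal G_n$ of three items each. For every $y\in\mathcal G_j$ there are
$$\mu_j=\lceil n(n/j)^a\rceil$$
contexts with history $\mathcal G_j\setminus\{y\}$ and held-out item $y$. The candidates are the $N-2$ items outside the history. Let $\operatorname{NDCG}_t$ be the average over contexts at sweep $t$, with or without a cutoff.

### 5.2 The NDCG Window

For an integer $t\ge1$, put $\beta=2at$, $\rho=16^{-t}$, and
$$V=\max_{z>0}\frac13\Big[\frac z{(1+z)^2}+\frac{2\rho z}{(1+\rho z)^2}\Big],\qquad c_0=\frac{(1+2\cdot4^{-1/a})\,\pi}{\beta\sin(\pi/\beta)},$$
$$j_t=\frac K{c_0}\left(\frac{(1-\rho)^2}{3(2+\rho)\beta V}\cdot\frac K{\log K}\right)^{1/\beta}.$$

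**Theorem 5.** *Fix $t\ge1$ and $\kappa_0>0$. Let $N\to\infty$ with $N^{\kappa_0}\le K=o(N)$.*

1. *Fix $\varepsilon>0$ and consider a context of community $j$, where $j/K\to\infty$. If $j\le(1-\varepsilon)j_t$, sweep $t$ ranks its held-out item first with probability tending to one. If $j\ge(1+\varepsilon)j_t$, the rank of that item tends to infinity in probability.*
2. *Consequently,*
$$\mathbb E\operatorname{NDCG}_t=\min\{1,\,j_t/n\}^{1-a}+o(1).$$
3. *At the start, $\mathbb E\operatorname{NDCG}_0\to0$. The **NDCG** of every global minimizer of $\mathcal L$ also tends to zero. This remains true with the penalty $\lambda(\|P\|_F^2+\|Q\|_F^2)$, for any $\lambda\ge0$.*

Substituting a power of $N$ for $K$ gives the window.

**Corollary 6.** *Let $K=\lfloor N^\kappa\rfloor$ with $0<\kappa<1$, and fix $t\ge0$. Then $\mathbb E\operatorname{NDCG}_t\to1$ if*
$$1\le t<\frac{\kappa}{2a(1-\kappa)},$$
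*and $\mathbb E\operatorname{NDCG}_t\to0$ otherwise.*

The threshold has a short explanation. The filter passes a fraction $f_j\asymp(K/j)^{2at}$ of community $j$, and the held-out score has this order. Its strongest competitors are the $\Theta(K)$ items near the cutoff of the filter. Each receives noise of order $\sqrt{f_j/K}$. The held-out item wins when $f_j\gtrsim(\log K)/K$.

On these data, the dimension needed for **NDCG** near one at sweep $t$ is therefore of order $(N^{2at}\log N)^{1/(2at+1)}$. Each additional sweep increases it by a power of $N$.

## 6 Conclusion

As long as its width is large, an **ALS** iterate for **RG²** ranks like a spectral filter with Gaussian noise. On long-tailed data such an iterate can rank almost perfectly while every minimizer of the same dimension fails. The number of sweeps is thus a parameter of the ranking model, with an effect as large as that of the dimension.

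Our results assume a Gaussian start and context-only weights. They do not cover the sampled **RG** weights or a final update with weight decay. The Gaussian law is informative when $\nu_t\gg\log^5N$. We have neither optimized its error rate nor tested it experimentally.

## Appendix A. Proofs

### A.1 An Inverse Moment Bound

Let $\Sigma=A^{2t}$. Both $\Pi$ and $H$ vanish on $\ker\Sigma$. We restrict to the range of $\Sigma$, of dimension $d>K$, diagonalize, and rescale so that $\gamma=1$. Thus
$$\Sigma=\operatorname{diag}(\sigma_i),\quad h_i=\frac{\sigma_i}{1+\sigma_i},\quad w_i=h_i(1-h_i),\quad \sum_ih_i=K,\quad \sum_iw_i=\nu\le K.$$
The matrix $\Pi$ projects onto the range of $X=\Sigma^{1/2}G$, where $G$ is a standard Gaussian $d\times K$ matrix with rows $g_i^\top$.

For $J\subset[d]$, let $G_J$ consist of the rows in $J$, and put
$$T_J=\Big(\sum_{i\notin J}\sigma_ig_ig_i^\top\Big)^{-1},\qquad\tau_J=\operatorname{tr}T_J,\qquad T=T_\emptyset,\qquad\tau=\tau_\emptyset .$$

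Set $\eta=\sqrt{p/\nu}$. For $b$ a product of powers of $p$ and $\nu$, write $Y\prec b$ if $\|Y\|_p\le Cb$ whenever $\max(2,|J|)\le p\le c\nu$. By Hölder's inequality such bounds can be multiplied, after decreasing $c$. We may assume throughout that $\nu$ is large.

**Lemma 7.** $\|T_J\|\prec1/\nu$ *and* $\tau_J\prec1$.

*Proof.* Let $r=\lfloor\nu/4\rfloor$. Since $2\sigma_i/(1+2\sigma_i)\ge h_i+w_i/2$,
$$\sum_i\min(2\sigma_i,1)\ge K+\nu/2.\tag{2}$$

As extended-valued functions of the weights $(\sigma_i)_{i\notin J}$, both $\mathbb E\|T_J\|^p$ and $\mathbb E\tau_J^p$ are symmetric, convex and nonincreasing. Any vector with entries in $[0,\frac12]$ is an average of permutations of the vector $(\frac12,\dots,\frac12,\text{remainder},0,\dots,0)$ with the same sum. We may therefore merge the weights below $\frac12$ into weights equal to $\frac12$ and discard the remainder, without decreasing either moment.

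By (2), at least $K+\nu/2-|J|-1\ge K+r$ positive weights remain. Keep the largest $K+r$, and call them $\sigma_i'\ge\frac12$. Those above $1$ are original weights and satisfy $1/\sigma_i\le4w_i$. Since $K\le\#\{i:\sigma_i>1\}+2\nu$, at most $r+2\nu+|J|$ of the kept weights are at most $1$. Hence
$$\sum_i1/\sigma_i'\le C\nu.\tag{3}$$

Let $G'$ be a standard Gaussian $(K+r)\times K$ matrix with pseudoinverse $L$. The Gauss–Markov inequality gives
$$T':=(G'^\top\Sigma'G')^{-1}\preceq L\Sigma'^{-1}L^\top.$$
We claim that any submatrix $L_0$ formed by a fixed set of at most $r$ columns of $L$ satisfies $\|L_0\|^2\prec1/\nu$.

Write $G'=U\Omega^{1/2}$, where $U$ has orthonormal columns and is independent of $\Omega=G'^\top G'$. Then $\|L_0\|^2\le\|E^\top\Omega^{-1}E\|$ for a $K\times r$ matrix $E$ with orthonormal columns that depends only on $U$. The inverse of $E^\top\Omega^{-1}E$ is an $r$-dimensional standard Wishart matrix with $2r$ degrees of freedom (Muirhead, 1982, Theorem 3.2.11). The Chen–Dongarra bound (Halko et al., 2011, Proposition A.3) then gives
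$$\mathbb P\big(\|E^\top\Omega^{-1}E\|\ge2e^2z/r\big)\le z^{-(r+1)/2}\qquad(z\ge1).$$
Integrating proves the claim.

Finally, sort the numbers $1/\sigma_i'$ decreasingly and split them into consecutive blocks of size $r$. By (3), the block maxima sum to at most $2+C\nu/r\le C$. The triangle inequality over blocks gives $\|T'\|\prec1/\nu$. The triangle inequality over single columns, with (3), gives $\operatorname{tr}T'\prec1$. ∎

### A.2 Small Principal Blocks

Define
$$\Psi=XT^2X^\top,\qquad\Phi=\Gamma^{-1/2}(\Pi-H)\Gamma^{-1/2},\qquad\Upsilon=\nu\,\Gamma^{-1/2}\Psi\Gamma^{-1/2}-I.$$

**Lemma 8.** *We have $\|\Phi_{JJ}\|\prec\eta$ and $\|\Upsilon_{JJ}\|\prec\eta$. Moreover, $\|\tau-1\|_2\le C/\nu$.*

*Proof.* For a deterministic symmetric matrix $Z$ and $|J|\le p$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and a $\frac14$-net of the sphere in $\mathbb R^J$ give
$$\big\|\,\|G_JZG_J^\top-(\operatorname{tr}Z)I\|\,\big\|_p\le C\big(\sqrt p\,\|Z\|_F+p\|Z\|\big).\tag{4}$$

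*Step 1: a block and its inverse.* Let $B=G_JT_JG_J^\top$ and $D=\Sigma_{JJ}^{1/2}$. The matrix $T_J-T$ lies between $0$ and $T_J$ and has rank at most $|J|$. Hence
$$0\le\tau_J-\tau\le|J|\,\|T_J\|\prec\eta^2.$$
Apply (4) conditionally on $T_J$, using $\|T_J\|_F^2\le\|T_J\|\tau_J$. This gives
$$\|B-\tau I\|\prec\eta,\qquad\|B\|\prec1.\tag{5}$$
The Woodbury identity gives
$$(I-\Pi)_{JJ}=(I+DBD)^{-1}.\tag{6}$$

The range of $I-\Pi$ is $\Sigma^{-1/2}(\operatorname{range}G)^\perp$. So $I-\Pi$ has the law of $\Pi$ for the parameters $(\Sigma^{-1},d-K)$. This dual problem has filter $I-H$ and the same width. By (6), passing from $\Pi$ to $I-\Pi$ and from $D$ to $D^{-1}$ replaces $B$ by $B^{-1}$. Applying (5) to the dual problem gives $\|B^{-1}\|\prec1$.

*Step 2: the projection.* Put $\Delta=B-I$. Rearranging (6) gives
$$\Phi_{JJ}=\Delta(I+H_{JJ}\Delta)^{-1}=\Delta-\Delta(D^{-2}+B)^{-1}\Delta.\tag{7}$$
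In particular, $I-B^{-1}\preceq\Phi_{JJ}\preceq B-I$.

Let $b_i$ be the value of $B$ for $J=\{i\}$, and let $\omega_i=w_i/\nu$. Since $\operatorname{tr}\Pi=\operatorname{tr}H$, we have $\sum_i\omega_i\Phi_{ii}=0$. It follows that $\sum_i\omega_ib_i\ge1$ and $\sum_i\omega_i/b_i\ge1$. Therefore
$$1-\tau\le\sum_i\omega_i(b_i-\tau),\qquad\tau-1\le\sum_i\omega_i\frac{\tau-b_i}{b_i}.$$
Step 1 now gives $\tau-1\prec\eta$. By (5) and (7),
$$\|\Delta\|\prec\eta,\qquad\|\Phi_{JJ}-\Delta\|\prec\eta^2,\qquad\|\Phi_{JJ}\|\prec\eta.\tag{8}$$

*Step 3: the matrix $\Psi$.* We have $TX_J^\top=T_JX_J^\top(I+DBD)^{-1}$, and
$$D(I+DBD)^{-1}\Gamma_{JJ}^{-1/2}=(I+H_{JJ}\Delta)^{-1}=I-H_{JJ}\Phi_{JJ}.$$
Consequently,
$$I+\Upsilon_{JJ}=(I-H_{JJ}\Phi_{JJ})^\top\big(\nu G_JT_J^2G_J^\top\big)(I-H_{JJ}\Phi_{JJ}).$$

Let $\vartheta=\nu\operatorname{tr}T^2\prec1$. Lemma 7 gives $\|T_J^2\|_F\prec\nu^{-3/2}$ and
$$0\le\operatorname{tr}T_J^2-\operatorname{tr}T^2\le2\|T_J\|(\tau_J-\tau)\prec\eta^2/\nu.$$
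By (4) and (8), $\|\Upsilon_{JJ}-(\vartheta-1)I\|\prec\eta$. Also $\sum_i\omega_i\Upsilon_{ii}=\operatorname{tr}\Psi-1=\tau-1$. Hence $\vartheta-1\prec\eta$, and so $\|\Upsilon_{JJ}\|\prec\eta$.

*Step 4: fluctuation averaging.* Let $\zeta_i=b_i-\tau_{\{i\}}$. From $\sum_i\omega_i\Phi_{ii}=0$, (8) and Step 1,
$$\Big\|\tau-1+\sum_i\omega_i\zeta_i\Big\|_2\le C/\nu.$$

For $j\ne i$, put $J=\{i,j\}$ and $\zeta_i^j=g_i^\top T_Jg_i-\tau_J$. The Sherman–Morrison formula gives
$$|\zeta_i-\zeta_i^j|\le\frac{(g_i^\top T_Jg_j)^2}{g_j^\top T_Jg_j}+\|T_J\|\le\|\Delta\|^2\|B^{-1}\|+\|T_J\|.$$
The right side has $L^2$ norm at most $C/\nu$.

Both $\zeta_i$ and $\zeta_i^j$ have mean zero in $g_i$ given the other rows, and $\zeta_i^j$ does not depend on $g_j$. Therefore
$$|\mathbb E\zeta_i\zeta_j|=|\mathbb E(\zeta_i-\zeta_i^j)(\zeta_j-\zeta_j^i)|\le C/\nu^2.$$
Since $\mathbb E\zeta_i^2\le C/\nu$ and $\sum_i\omega_i^2\le1/\nu$, we obtain $\|\sum_i\omega_i\zeta_i\|_2\le C/\nu$. ∎

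### A.3 Proof of Theorem 3

The next lemma passes from small blocks to arbitrary directions.

**Lemma 9.** *Let $Y$ be a random symmetric matrix whose law is invariant under conjugation by diagonal sign matrices. Let $p$ be even, and suppose $\big\|\|Y_{JJ}\|\big\|_p\le b$ whenever $|J|\le p$. Then $\|u^\top Yv\|_p\le2eb$ for all Euclidean unit vectors $u,v$.*

*Proof.* The polynomial $u\mapsto\mathbb E(u^\top Yu)^p$ is even in each coordinate. It therefore equals $f(u_1^2,\dots,u_d^2)$ for a form $f$ of degree $p$. By hypothesis, $|f(z)|\le b^p(\sum_iz_i)^p$ for nonnegative $z$ with at most $p$ nonzero entries.

The symmetric multilinear form $\tilde f$ of $f$ satisfies the polarization identity
$$\tilde f(e_{i_1},\dots,e_{i_p})=\frac1{p!}\sum_{E\subset[p]}(-1)^{p-|E|}f\Big(\sum_{l\in E}e_{i_l}\Big).$$
This is at most $(2pb)^p/p!\le(2eb)^p$ in absolute value. On the probability simplex, $f$ is an average of these values. This proves the case $u=v$. The general case follows from
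$$4u^\top Yv=(u+v)^\top Y(u+v)-(u-v)^\top Y(u-v).\qquad∎$$

Changing the signs of rows of $G$ conjugates $\Phi$ and $\Upsilon$ by a sign matrix. Round $p$ up to an even integer and apply Lemmas 8 and 9. For $|u|_\Gamma,|v|_\Gamma\le1$ we obtain
$$u^\top(\Pi-H)v\prec\eta,\qquad\nu\,u^\top\Psi v-\langle u,v\rangle_\Gamma\prec\eta.\tag{9}$$
The first bound is Theorem 3. ∎

### A.4 Proof of Theorem 4

*Step 1: normalization.* If $|s_x|_\Gamma=0$, all scores vanish in both models. A competitor $y'$ with $|e_{y'}-e_y|_\Gamma=0$ ties with $y$ in both models. Delete such competitors, and lower $k$ by the number of them that precede $y$ in the tie order.

Let $y_1,\dots,y_m$ be the remaining competitors, and put $L=\log(em)$. We may assume $1\le k\le m$ and $L\le c\nu$, since otherwise the claim is trivial. Define
$$u=\frac{s_x}{|s_x|_\Gamma},\quad v_l=\frac{e_{y_l}-e_y}{|e_{y_l}-e_y|_\Gamma},\quad F_l=\sqrt\nu\,u^\top(\Pi-H)v_l,\quad a_l=\sqrt\nu\,u^\top Hv_l.$$
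In the model (1), $F$ is replaced by a centered Gaussian vector $Z$ with covariance
$$\Xi_{ll'}=\langle v_l,v_{l'}\rangle_\Gamma+\langle u,v_l\rangle_\Gamma\langle u,v_{l'}\rangle_\Gamma,\qquad\Xi_{ll}\ge1.$$
Let $q(z)$ be the $k$-th largest of the numbers $z_l+a_l$. In each model, the event that $y$ has rank at most $k$ lies between $\{q<0\}$ and $\{q\le0\}$.

*Step 2: an approximate Stein identity.* Let $X^+=TX^\top$. The derivatives in a direction $E$ are
$$\partial_EX^+=TE^\top(I-\Pi)-X^+EX^+,\qquad\partial_E\Pi=(I-\Pi)EX^++\big((I-\Pi)EX^+\big)^\top.$$
Since $\Sigma(I-H)=H$, Gaussian integration by parts in column $i$ of $X$ reads
$$\mathbb E\big[u^\top(I-H)Xe_i\cdot\varphi\big]=\mathbb E\big[\partial_{Hue_i^\top}\varphi\big].$$

Apply this to $\varphi=(X^+v_l)_if(F)$, where $f$ is smooth and bounded with bounded gradient. This is legitimate because the rank-deficient matrices have codimension at least two, and all terms are integrable by Lemma 7. Sum over $i$ and use $(I-H)\Pi-H(I-\Pi)=\Pi-H$. We obtain
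$$\mathbb E[F_lf(F)]=\sum_{l'}\mathbb E[\Theta_{ll'}\partial_{l'}f(F)]+\mathbb E[\epsilon_lf(F)],\tag{10}$$
where
$$\Theta_{ll'}=\big(u^\top(I-\Pi)Hu\big)\big(\nu v_l^\top\Psi v_{l'}\big)+\big(v_{l'}^\top(I-\Pi)Hu\big)\big(\nu v_l^\top\Psi u\big),$$
$$\epsilon_l=\sqrt\nu\,\big[(\tau-1)\,u^\top H(I-\Pi)v_l-u^\top H\Psi v_l\big].$$

We have $(I-H)H=\Gamma$ and $|Hu|_\Gamma\le1$. Thus (9) gives $\Theta_{ll'}-\Xi_{ll'}\prec\eta$. Take $p=2L$ to bound the maxima, and use $\|\tau-1\|_2\le C/\nu$ for $\epsilon_l$. This yields
$$\mathbb E\max_{l,l'}|\Theta_{ll'}-\Xi_{ll'}|\le C\sqrt{L/\nu},\qquad\mathbb E\max_l|\epsilon_l|\le C/\sqrt\nu.$$

Take $Z$ independent of $F$, and differentiate $\mathbb E\psi(\sqrt sF+\sqrt{1-s}Z)$ for $s\in(0,1)$. Use (10) for $F$ and Gaussian integration by parts for $Z$. Integrating in $s$ gives
$$|\mathbb E\psi(F)-\mathbb E\psi(Z)|\le C\sqrt{\frac L\nu}\,\sup\sum_{l,l'}|\partial_{ll'}\psi|+\frac C{\sqrt\nu}\,\sup\sum_l|\partial_l\psi|.\tag{11}$$

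*Step 3: smoothing.* For $0<\delta\le1$, set $b=kL/\delta$ and
$$U_j(z)=\frac1b\log\sum_{|E|=j}\exp\Big(b\sum_{l\in E}(z_l+a_l)\Big),\qquad U=U_k-U_{k-1}.$$
For $j\le k$, the function $U_j$ exceeds the sum of the $j$ largest terms $z_l+a_l$ by an amount in $[0,\delta]$. Hence $|U-q|\le\delta$. The absolute values of the first and second derivatives of $U_j$ sum to at most $j$ and $2bj^2$, respectively.

Let $\chi$ decrease smoothly from $1$ on $(-\infty,1]$ to $0$ on $[2,\infty)$. Then
$$\mathbf 1_{q\le-4\delta}\le\chi(U/\delta+4)\le\mathbf 1_{q<0}\le\mathbf 1_{q\le0}\le\chi(U/\delta)\le\mathbf 1_{q\le3\delta}.$$
For both smooth functions, the right side of (11) is at most $Ck^3L^{3/2}/(\delta^2\sqrt\nu)$.

*Step 4: anti-concentration.* Consider at most $m$ jointly Gaussian variables with arbitrary means and variances at least one. Nazarov's inequality states that their maximum lies in any interval of length $\delta$ with probability at most $\delta(\sqrt{2\log m}+2)$ (Chernozhukov et al., 2017).

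Keep each coordinate independently with probability $1/k$. Given $Z$, the maximum of the kept numbers $Z_l+a_l$ equals $q(Z)$ with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. Therefore
$$\mathbb P(|q(Z)|\le4\delta)\le Ck\delta\sqrt L.$$

Choose $\delta^3=k^2L/\sqrt\nu$; if this exceeds one, the theorem is trivial. The total error is at most $Ck^{5/3}L^{5/6}\nu^{-1/6}$. Finally, **NDCG@k** is a convex combination of the indicators $\mathbf 1_{\pi\le j}$ for $j\le k$. ∎

### A.5 Proof of Theorem 5

In this section, constants may depend on $a$, $t$ and $\kappa_0$.

Let $\Lambda$ be block diagonal, with block $\frac{\mu_j}4(I+\mathbf 1\mathbf 1^\top)$ on $\mathcal G_j$. This block has eigenvalues $\mu_j,\mu_j/4,\mu_j/4$. Up to a scalar that affects neither $\Pi$ nor $H$,
$$A=(I-\mathbf 1\mathbf 1^\top/N)\,\Lambda\,(I-\mathbf 1\mathbf 1^\top/N).$$
For $\theta>0$, put $f(z)=z^{2t}/(z^{2t}+\theta^{2t})$ and $\phi=f(1-f)$. We first control the effect of centering.

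**Lemma 10.** *If $\theta\asymp\mu_K$, every entry of $f(A)-f(\Lambda)$ and of $\phi(A)-\phi(\Lambda)$ is $O(1/N)$. If also $j/K\to\infty$, then uniformly over $i\ne j$, $y\in\mathcal G_i$ and $y'\in\mathcal G_j$,*
$$\phi(A)_{yy'}=-\big(\phi(\mu_i)+o(1)\big)/N.$$

*Proof.* Let $\operatorname{av}$ denote the average over the roots of $z^{2t}=-\theta^{2t}$. Then $1-f(\mu)=\operatorname{av}\,z/(z-\mu)$.

Put $b_i=\mu_i/(z-\mu_i)$. The roots make an angle of at least $\pi/(2t)$ with the positive axis, so $|b_i|\le C\min\{1,(K/i)^a\}$. In particular, $\bar b=n^{-1}\sum_ib_i=o(1)$.

The vector $v=z(z-\Lambda)^{-1}\mathbf 1$ equals $1+b_i$ on $\mathcal G_i$. Checking separately on $\mathbf 1$ and on $\mathbf 1^\perp$ gives
$$z(z-A)^{-1}=z(z-\Lambda)^{-1}-\frac{vv^\top}{\mathbf 1^\top v}+\frac{\mathbf 1\mathbf 1^\top}N.$$
Hence, for any $y\in\mathcal G_i$ and $y'\in\mathcal G_j$,
$$\big(f(A)-f(\Lambda)\big)_{yy'}=\frac1N\operatorname{av}\Big[\frac{(1+b_i)(1+b_j)}{1+\bar b}-1\Big].$$
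This proves the bound for $f$.

The operator $-\frac\theta{2t}\partial_\theta$ maps $f$ to $\phi$, and $\theta\partial_\theta b_i=-b_i(1+b_i)$. This proves the bound for $\phi$. If $j/K\to\infty$, then $b_j$, $\bar b$ and their images under $\theta\partial_\theta$ are $o(1)$. The last claim follows because $\operatorname{av}b_i=-f(\mu_i)$. ∎

*Step 1: the filter and its width.* Write $\theta=n(n/\ell)^a$ with $\ell\asymp K$. Since $\beta>1$,
$$\int_0^\infty\frac{dz}{1+z^\beta}=\frac\pi{\beta\sin(\pi/\beta)}=\beta\int_0^\infty\frac{z^\beta\,dz}{(1+z^\beta)^2}.$$
Riemann sums and Lemma 10 give $\operatorname{tr}f(A)\sim c_0\ell$ and $\operatorname{tr}\phi(A)\sim c_0\ell/\beta$. The first trace is increasing in $\ell$. So the value of $\theta$ for which $H=f(A)$ satisfies
$$\ell\sim K/c_0,\qquad\nu\sim K/\beta.$$
For fixed $k$, the error in Theorem 4 is now $o(1)$. It suffices to prove part 1 for the Gaussian model.

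*Step 2: signal and noise.* Fix a context of community $j$, with $j/K\to\infty$ and held-out item $y^*$. Since $H\mathbf 1=\Gamma\mathbf 1=0$, we may replace $s_x$ by $u=r_x$. The model (1) becomes
$$\tilde o=Hu+\nu^{-1/2}\big(|u|_\Gamma\,\xi+\xi_0\Gamma u\big),$$
with independent $\xi\sim\mathcal N(0,\Gamma)$ and $\xi_0\sim\mathcal N(0,1)$.

Put $f_j=(\ell/j)^\beta$. Then $f(\mu_j)\sim f_j$ and $f(\mu_j/4)\sim\rho f_j$, and the same holds for $\phi$. Lemma 10 gives
$$(Hu)_{y^*}=\big(\tfrac23(1-\rho)+o(1)\big)f_j+O(1/N),\qquad|u|_\Gamma^2=\big(\tfrac23(2+\rho)+o(1)\big)f_j+O(1/N).\tag{12}$$
Outside $\mathcal G_j$, all entries of $Hu$ and $\Gamma u$ are $O(1/N)$.

We also need a lower bound on the noise when $f_j$ is very small. Let $v$ be the indicator of $\bigcup_{K<i\le2K}\mathcal G_i$. Lemma 10 gives $|\langle u,v\rangle_\Gamma|\ge cK/N$, while $|v|_\Gamma^2\le K$. By Cauchy–Schwarz, $|u|_\Gamma\ge c\sqrt K/N$. Hence
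$$\sigma_*:=|u|_\Gamma\sqrt{2V\log K/\nu}\qquad\text{satisfies}\qquad1/N=o(\sigma_*).\tag{13}$$

*Step 3: the strongest competitors.* We show that, for fixed $k$, the $k$-th largest $\xi_y$ outside $\mathcal G_j$ is $(1+o_{\mathbb P}(1))\sqrt{2V\log K}$. For $y\in\mathcal G_i$,
$$\Gamma_{yy}=\tfrac13\big(\phi(\mu_i)+2\phi(\mu_i/4)\big)+O(1/N)\le V+o(1).$$

Fix a small $\varepsilon'>0$. Only $O_{\varepsilon'}(K)$ items have variance above $\varepsilon'$. By a union bound, their maximum is at most $(1+o_{\mathbb P}(1))\sqrt{2V\log K}$. With probability tending to one, the other items have maximum at most $\sqrt{3\varepsilon'\log N}$. This proves the upper bound, because $\log N\le\kappa_0^{-1}\log K$.

For the lower bound, continuity provides $\Theta_{\varepsilon'}(K)$ items from distinct communities with variance at least $V-\varepsilon'$. Their covariances are $O(1/N)$, and $K=o(N)$. Their covariance matrix therefore dominates $(V-2\varepsilon')I$. On these items, $\xi$ is the sum of independent $\mathcal N(0,V-2\varepsilon')$ variables and a Gaussian vector with variances at most $3\varepsilon'$.

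The $k$-th largest entry of the first vector is $(1+o_{\mathbb P}(1))\sqrt{2(V-2\varepsilon')\log K}$. With probability tending to one, all entries of the second are at most $\sqrt{8\varepsilon'\log K}$ in absolute value. Letting $\varepsilon'\to0$ proves the lower bound.

*Step 4: the threshold.* By (13) and Step 3, the $k$-th best competitor has score $(1+o_{\mathbb P}(1))\sigma_*$. The noise in the held-out score is $O_{\mathbb P}(|u|_\Gamma/\sqrt\nu)$, so
$$\tilde o_{y^*}=\big(\tfrac23(1-\rho)+o(1)\big)f_j+o_{\mathbb P}(\sigma_*).$$

If $f_j\ge1/K$, the terms $O(1/N)$ in (12) are negligible, and
$$\Big(\frac{\frac23(1-\rho)f_j}{\sigma_*}\Big)^2\sim\frac{(1-\rho)^2Kf_j}{3(2+\rho)\beta V\log K}\sim\Big(\frac{j_t}j\Big)^\beta.$$
If $f_j<1/K$, then $j/j_t\to\infty$ and $|u|_\Gamma^2\le C/K$. In this case (12) and (13) give
$$f_j\le C|u|_\Gamma^2+C/N\le C|u|_\Gamma/\sqrt K+C/N=o(\sigma_*).$$
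This proves part 1.

Part 1 holds along every sequence $j$. It therefore holds uniformly over $j\ge\varepsilon n$ outside $[(1-\varepsilon)j_t,(1+\varepsilon)j_t]$. The fraction of contexts with $j\le zn$ tends to $z^{1-a}$, uniformly in $z\in[0,1]$. Letting $\varepsilon\to0$ proves part 2.

*Step 5: the start and the minimizers.* At $t=0$, both $H$ and $\Gamma$ are multiples of $I$, and $\nu\sim K$. The candidate scores in (1) are exchangeable and almost surely distinct. The held-out rank is thus uniform in the Gaussian model, and Theorem 4 gives $\mathbb E\operatorname{NDCG}_0\to0$.

Here $W=2I$. With either penalty, a global minimizer is a truncated singular value decomposition of $S$ whose singular values are rescaled or soft-thresholded (Hastie et al., 2015). Its scores are
$$\sum_{l\le K}c_l\,v_lv_l^\top s_x,\qquad c_l\ge0,$$
where the $v_l$ are leading eigenvectors of $A$. By interlacing, their eigenvalues satisfy $\alpha_l\ge\mu_{K+1}$.

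Each $v_l$ is orthogonal to $\mathbf 1$, so $(\alpha_l-\Lambda)v_l=\delta_l\mathbf 1$ for a scalar $\delta_l$. For $i>3K$ we have $\mu_i<\alpha_l$, and hence $v_l=\delta_l/(\alpha_l-\mu_i)$ on $\mathcal G_i$. For $i,j>3K$, a context of community $j$ therefore gives each item of community $i$ the score
$$N\sum_{l\le K}\frac{c_l\delta_l^2}{(\alpha_l-\mu_j)(\alpha_l-\mu_i)}.$$
This is either identically zero or strictly increasing in $\mu_i$. All these contexts thus order the items beyond community $3K$ in the same way. Only the first $k+2$ items of that order can appear among their top $k$ candidates.

The contexts that hold out one of those items, together with the contexts of the first $3K$ communities, form a vanishing fraction of all contexts. Since $k$ is arbitrary, part 3 follows. ∎
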